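\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\begin{document}

\title{\LARGE \bf About string stability of a vehicle chain with nonlinear spacing policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of $N$ acceleration-controlled followers whose target gap is a smooth function $R$ of their speed, with slope between two positive constants. For constant time headway, i.e.~affine $R$, integral control is known to bound the $(L_2,l_2)$ gain from disturbances to spacing errors uniformly in $N$. We show that no other policy allows this with identical, local, finite-dimensional linear time-invariant controllers, communication and sensor dynamics included. If $R$ is not affine, this gain is at least of order $N$, and the gain from one disturbance to one error is at least of order $\sqrt N$. Both orders are attained, and the failure occurs even when the linearization at every speed is string stable. For a policy $hv+\varepsilon B(v)$ with non-affine $B$ and a PI controller of large enough gain, the first gain is of exact order $1+\varepsilon^2N$. An exact nonlinear cancellation can remove the errors, but with non-affine $R$ no controller makes both the errors and the control inputs string stable.
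\end{abstract}


\section{Introduction}\label{sec:intro}

A vehicle chain is called string stable when the effect of disturbances on its spacing errors admits a bound that does not depend on the number of vehicles. With a constant target gap, linear control based on the distance to the predecessor cannot provide such a bound (\cite{Swaroop,Seiler}). The usual remedy is a target gap that grows linearly with speed. This \emph{constant time headway} prevents the amplification of a single disturbance (\cite{Klinge}). Farnam and Sarlette \cite{FS} showed that, together with integral action, it even gives $(L_2,l_2)$ string stability, where disturbances and errors are summed over all vehicles. They also examined which features of the controller matter for this result: DC gain, communication and sensor dynamics.

Here we ask about a feature that \cite{FS} keeps fixed. \emph{Does the target gap have to be an affine function of speed, or is it enough that it increases steeply enough?} Curved policies have been proposed in order to improve traffic flow (\cite{Wang,Zhou}), and a speedometer with slightly nonlinear calibration produces one unintentionally. Around each cruising speed, such a policy looks like a constant time headway. Since a single controller can make all these linearizations string stable, one would expect the result of \cite{FS} to survive, at least for small disturbances.

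We prove that it does not, for smooth policies whose slope lies between two positive constants. First, with any identical local linear controllers of finite order, every non-affine policy destroys both the strong and the weak form of string stability, and it does so for arbitrarily small disturbances. We determine the optimal growth of both gains with the chain length. For a high-gain PI controller we also find the length at which a small curvature starts to matter. Second, for completely arbitrary controllers, we show that either the errors or the control inputs must be amplified. Precise statements are in Section~\ref{sec:results} and proofs are in the appendix.

The mechanism is classical in traffic flow theory: a slow change of speed steepens into a shock (\cite{LW}), and Newell \cite{Newell} computed such shocks for vehicles that obey a particular curved policy exactly. Our contribution is to prove that they cannot be avoided by letting the vehicles deviate slightly from the policy, and that a linear controller cannot follow them with small errors.

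Existing nonlinear results on string stability address different questions. The estimates of \cite{Karafyllis}, which allow curved policies, take as input the deviation of the leader's \emph{speed} from a fixed value. A slow change of cruising speed is large in that sense, although it is small as an acceleration. The recent nonlinear controller of \cite{Theodosis} keeps a constant time headway. In \cite{Wijnbergen}, nonlinear policies are tracked by exact disturbance decoupling, an option that we discuss below. A loss of string stability is observed numerically in \cite{Monteil}, but for large disturbances which reach speeds where the linearization is itself string unstable.


\section{Problem Setting}\label{sec:setting}

\subsection{Open-loop model and control objective}

Vehicles $i=0,1,\dots,N$ have position $x_i$, speed $v_i$ and acceleration $a_i$, with
\begin{equation}\label{eq:model}
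\dot x_i=v_i\,,\qquad \dot v_i=a_i=u_i+d_i\,.
\end{equation}
The $d_i$ are disturbances and the $u_i$ are control inputs, with $u_0=0$ for the leader. For $i\geq1$ we define the gap, its rate of change and the spacing error by
\begin{equation}\label{eq:error}
g_i=x_{i-1}-x_i\,,\qquad f_i=\dot g_i=v_{i-1}-v_i\,,\qquad e_i=g_i-R(v_i)\,.
\end{equation}
The function $R$ is the spacing policy. The setting of \cite{FS} is $R(v)=hv$, up to an additive constant.\vspace{2mm}

\noindent\textbf{Assumption 1 [policy]:} \emph{The function $R:\mathbb R\to\mathbb R$ has a Lipschitz continuous derivative, and $0<h_-\leq R'\leq h_+<\infty$.}\vspace{2mm}

We write $\Delta=\sup R'-\inf R'$, so $\Delta=0$ exactly for affine policies. A policy given on a bounded range of speeds, e.g.~a quadratic one, can be extended affinely outside this range. Our lower bounds then apply to the original policy for all motions that stay in the range.

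A \emph{motion} is a solution of \eqref{eq:model} on $t\in\mathbb R$ which starts from steady cruising: for $t<0$ all vehicles have the same constant speed $\bar v$, and $e_i=u_i=d_i=0$. For a scalar signal, $\|\cdot\|$ is the $L_2$ norm in time. For a vector of signals we set e.g.~$\|e\|^2=\sum_i\|e_i\|^2$. The two definitions of \cite{FS} then read as follows. The suprema include the choice of $\bar v$, and a gain is infinite if a solution fails to exist.\vspace{2mm}

\noindent\textbf{Definition 1 [$(L_2,l_2)$ string stability]:} \emph{Let $\Gamma_1(N)$ be the supremum of $\|e\|/\|d\|$ over closed-loop motions with $0<\|d\|<\infty$. The chain is $(L_2,l_2)$ string stable if $\Gamma_1$ is bounded in $N$.}\vspace{2mm}

\noindent\textbf{Definition 2 [$L_2$ string stability]:} \emph{Let $\Gamma_2(N)$ be the supremum of $\max_n\|e_n\|/\|d\|$ over those of these motions in which a single vehicle is disturbed. The chain is $L_2$ string stable if $\Gamma_2$ is bounded in $N$.}\vspace{2mm}

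Clearly $\Gamma_2\leq\Gamma_1$.

\subsection{Constraints on controller design}

We describe a controller by the relation that it imposes between accelerations and errors, once its internal variables have been eliminated. We identify $s$ with $d/dt$. A \emph{quasi-polynomial} is a finite real linear combination of terms $s^le^{-\tau s}$ with $l\in\mathbb N$ and $\tau\geq0$.\vspace{2mm}

\noindent\textbf{Assumption 2 [linear controller]:} \emph{There are quasi-polynomials $P_m,Q_m$, $m=0,\dots,m_0$, independent of $i$ and $N$, such that every closed-loop motion with $d_1=\dots=d_N=0$ satisfies
\begin{equation}\label{eq:PQ}
\sum_{m=0}^{m_0}P_m(s)\,a_{i+m}=\sum_{m=0}^{m_0}Q_m(s)\,e_{i+m}
\end{equation}
in the sense of distributions, for all $i$ except a fixed number at each end of the chain. Moreover, $P(s,z)=\sum_mP_m(s)z^m$ satisfies}
\begin{equation}\label{eq:nonres}
P(s,\lambda e^{\sigma s})\not\equiv0\qquad\text{for all }\sigma\in\mathbb R\setminus\{0\}\text{ and all }\lambda\in\mathbb C\text{ with }|\lambda|=1\,.
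\end{equation}

If $P$ is a nonzero polynomial then \eqref{eq:nonres} is automatic, because the functions $e^{m\sigma s}$ are linearly independent over polynomials. In presence of delays, it suffices to have one frequency $\omega$ at which $P(j\omega,\cdot)$ has no root on the unit circle. No stability or robustness is assumed. Here are the main examples.
\begin{itemize}
\item The controller $u_i=K(s)e_i$ with any rational $K$ qualifies, with any number of integrators and with or without actuator delay. So does any such filtering of the errors of finitely many predecessors and followers.
\item The general controller of \cite{FS} is
$$u_i=Ke_i'+Hr_i\,,\qquad r_{i+1}=W(Fe_i'+Gr_i)\,,\qquad e_i'=e_i-\frac{a_{i-1}}{s^2+K^{(r)}}+\frac{a_i}{s^2+K^{(f)}}\,.$$
Here $r_i$ is a possibly vector-valued message, $W$ is the channel, and $K^{(r)},K^{(f)}$ model the rear and front sensor mounts. Let these transfer functions be rational, with $K/s^2$ and $K^{(f)}/s^2$ strictly proper. Applying $\det(zI-WG)$, where $z$ shifts $i$ to $i+1$, eliminates the messages. The highest power of $z$ in front of the accelerations then has coefficient $1-K/(s^2+K^{(f)})\not\equiv0$. Clearing denominators gives Assumption 2. Exact matching of the channel, which \cite{FS} excludes, is allowed.
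\item Cooperative adaptive cruise control with communication delay, $u_i=Ke_i+\frac{e^{-\tau s}}{1+hs}u_{i-1}$ with $h>0$, qualifies since $|e^{-j\omega\tau}/(1+jh\omega)|<1$ for $\omega\neq0$.
\end{itemize}
Condition \eqref{eq:nonres} does exclude feedforward through an unfiltered delay, $u_i=Ke_i+e^{-\tau s}u_{i-1}$ with $\tau>0$. That controller can repeat an arbitrary waveform from vehicle to vehicle without being driven by any error.


\section{Summary of results}\label{sec:results}

Table \ref{tab} compares our results with the known ones.

\begin{table}[ht]
\caption{Known results and \emph{results of this paper}. The latter are under Assumption 1.}\label{tab}
\vspace{2mm}
\centering
\begin{tabular}{|p{27mm}|p{72mm}|p{44mm}|}
\hline
\cite{Swaroop,Seiler} & $R$ constant, $u_i=K(s)e_i$ & Def.1 and Def.2 fail\\
\cite{FSimp} & $R$ constant, identical local discrete-time controllers with relative measurements & discrete-time $\Gamma_1\geq cN$\\
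\hline
\cite{Klinge} & $R$ affine and steep enough & Def.2 holds\\
\cite[Thm.1]{FS} & $R$ affine, $u_i=K(s)e_i$, $K(0)$ finite & Def.1 fails\\
\cite[Thm.2]{FS} & $R$ affine and steep enough, PID & Def.1 and Def.2 hold\\
\hline
\emph{Theorem 1} & \emph{$R$ not affine, any controller} & \emph{$e$ or $u$ is amplified}\\
\emph{Theorem 2} & \emph{$R$ not affine, Assumption 2} & $\Gamma_1\geq cN$, \ $\Gamma_2\geq c\sqrt N$\\
\emph{Theorem 3a} & \emph{high-gain PI} & $\Gamma_1\leq C(1+\Delta^2N)$\\
\emph{Theorem 3b} & \emph{high-gain PI, $R=hv+\varepsilon B$, $B$ not affine} & \emph{$\Gamma_1$ of order $1+\varepsilon^2N$}\\
\emph{Theorem 4} & \emph{proportional gain $4/h_-^2$} & $\Gamma_2\leq C\sqrt N$\\
\hline
\end{tabular}
\end{table}

The growth with $N$ is always produced by the same disturbance. If $R$ is not affine, some second difference of $R$ is nonzero. Choosing the sign of $\delta$ accordingly, we can fix a speed $p$ and a number $\delta\neq0$ such that
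\begin{equation}\label{eq:zeta}
\zeta:=\frac{R(p+\delta)-2R(p)+R(p-\delta)}{\delta}>0\,.
\end{equation}
We call \emph{slow maneuver} the situation
\begin{equation}\label{eq:man}
\bar v=p+\delta\,,\qquad d_0=-\frac{2\delta}{\zeta N}\,\mathbf 1_{[0,\zeta N]}\,,\qquad d_1=\dots=d_N=0\,,\qquad\text{so that}\quad\|d\|^2=\frac{4\delta^2}{\zeta N}\,.
\end{equation}
The leader thus changes its speed from $p+\delta$ to $p-\delta$, more and more gently as $N$ grows. For a strictly convex policy, any reduction of speed will do. To first approximation, each speed $v$ is passed to the next vehicle after a time $R'(v)$. By \eqref{eq:zeta} the end of the maneuver therefore catches up with its beginning. The first theorem says that no control strategy escapes this effect, be it nonlinear, centralized, dependent on $N$, or informed of the maneuver in advance.\vspace{2mm}

\noindent\textbf{Theorem 1:} \emph{Let $R$ satisfy Assumption 1 and not be affine. There is $c>0$, depending only on $h_\pm$, such that every motion under the slow maneuver \eqref{eq:man} satisfies
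$$\sum_{i=1}^N\big(\|e_i\|+\|u_i\|\big)\;\geq\;c\,|\delta|\,\zeta\,N-\|d_0\|\,.$$
The same holds with all $L_2$ norms replaced by $L_\infty$ norms.}\vspace{2mm}

The average response of a vehicle thus stays away from zero, while the leader's acceleration is $O(N^{-1/2})$ in $L_2$ and $O(N^{-1})$ in $L_\infty$. With $R(v)=hv$, in contrast, the choice $u_i=f_i/h$ answers any leader disturbance with $e_i=0$ and $\|u_i\|\leq\|d_0\|$.

Definitions 1 and 2 only involve the errors, so one may still hope to put all the burden on $u$. Integral action does just this in \cite{FS}: it sustains a constant acceleration without error. Our main result is that no linear controller can do the same for a shock.\vspace{2mm}

\noindent\textbf{Theorem 2:} \emph{Let $R$ satisfy Assumption 1 and not be affine, and let the controller satisfy Assumption 2. There is $c>0$ such that, for all large enough $N$, the slow maneuver \eqref{eq:man} gives $\|e\|^2\geq cN$. Consequently there is $c'>0$ such that, for all large enough $N$,}
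$$\Gamma_1(N)\geq c'N\qquad\text{and}\qquad\Gamma_2(N)\geq c'\sqrt N\,.$$

Since $\|d\|\to0$ while $\max_i\|e_i\|^2\geq c$, restricting the size of the disturbances does not help. In particular the $\epsilon$--$\delta$ notions of \cite{FSstrong} fail as well, including the $(L_2,l_\infty)$ string stability established there for constant headway. The order $N$ is the one that \cite{FSimp} obtains as a lower bound for chains without any headway.

The next two results show that both exponents are optimal.\vspace{2mm}

\noindent\textbf{Theorem 3:} \emph{Consider the PI controller $u_i=k\,(1+1/s)\,e_i$.
\newline\textbf{\emph{(a)}} There are $k_0$ and $C$, depending only on $h_\pm$, such that for every $k\geq k_0$, every $R$ satisfying Assumption 1 and every $N$,
$$\Gamma_1(N)\leq C\,(1+\Delta^2N)\,.$$
\textbf{\emph{(b)}} Let $R(v)=hv+\varepsilon B(v)$, where $h>0$, $B$ is not affine, and $B'$ is bounded and Lipschitz. Put $h_-=h/2$, $h_+=3h/2$ and fix $k\geq k_0$. There are $c,C>0$, depending only on $h,B,k$, such that for every $N$ and every $\varepsilon\geq0$ with $\varepsilon\sup|B'|\leq h/2$,}
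$$c\,(1+\varepsilon^2N)\;\leq\;\Gamma_1(N)\;\leq\;C\,(1+\varepsilon^2N)\,.$$

\noindent\textbf{Theorem 4:} \emph{Under Assumption 1, the proportional controller $u_i=(4/h_-^2)\,e_i$ gives $\Gamma_2(N)\leq C\sqrt N$, where $C$ depends only on $h_\pm$.}\vspace{2mm}

For $\Delta=0$, Thm.3a is a version of \cite[Thm.2]{FS} with one tuning for all headways in $[h_-,h_+]$. It therefore shows that the linearizations of the chain around all cruising speeds are $(L_2,l_2)$ string stable with a common bound. By Thm.3b, this linear prediction has the right order up to about $\varepsilon^{-2}$ vehicles and no further. Theorems 2 and 3a together answer the question of the introduction.\vspace{2mm}

\noindent\textbf{Corollary 1:} \emph{Let $R$ satisfy Assumption 1. Some controller satisfying Assumption 2 achieves Def.1 if and only if $R$ is affine. The same is true for Def.2.}\vspace{2mm}

Finally, one can try to cancel the nonlinearity, in the spirit of \cite{Wijnbergen}. Consider
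\begin{equation}\label{eq:decouple}
u_i=\mu\,\frac{f_i+K(s)e_i}{R'(v_i)}\,,
\end{equation}
where $\mu$ is the ratio of the assumed vehicle mass to the true one. For $\mu=1$ and a constant $K>0$ we get $\dot e_i=-Ke_i-R'(v_i)d_i$, hence $\Gamma_1\leq h_+/K$. Thus Theorem 2 cannot hold for all nonlinear controllers. This solution is fragile, however.\vspace{2mm}

\noindent\textbf{Corollary 2:} \emph{Let $R$ satisfy Assumption 1 and not be affine. For every $\mu\neq1$ and every rational $K$, the conclusions of Theorem 2 hold for the nonlinear controller \eqref{eq:decouple}.}


\section{Conclusion}\label{sec:conclusion}

Under Assumptions 1 and 2, constant time headway is the only spacing policy compatible with string stability from acceleration disturbances to spacing errors. For every other policy, the best possible growth is $N$ in the strong sense and $\sqrt N$ in the weak sense. The responsible disturbance is a gentle change of cruising speed, whose effect no linearization at a fixed speed can detect. A frequency-domain check at each speed should therefore be complemented by a bound on the chain length, such as the one of Theorem 3.

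Some points remain open. The constant in Theorem 2 comes from a compactness argument, and we have determined its dependence on the curvature only for PI control. We also do not know which time-varying, heterogeneous or adaptive controllers can satisfy Def.1 robustly with a curved policy. By Theorem 1, any that do must amplify the accelerations.


\appendix

\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $h_\pm$ and may change from line to line. We use the notation
$$V=R^{-1},\qquad w_i=V(g_i)\,,\qquad\epsilon_i=w_i-v_i\,,\qquad o_i=\sup_{|t-t'|\leq1}|g_i(t)-g_i(t')|\,.$$
By Assumption 1, $V'$ is Lipschitz with values in $[1/h_+,1/h_-]$, and $|\epsilon_i|\leq|e_i|/h_-$. Also $o_i\leq\|f_i\|$.

We start with two lemmas which do not involve the controller. The first bounds the variations of the gaps from above, by the relative entropy method (\cite{Dafermos}; a related storage function appears in \cite{Karafyllis}). The second bounds them from below, by the Legendre transform idea behind Hopf's formula for Hamilton--Jacobi equations (\cite{Hopf}).\vspace{2mm}

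\noindent\textbf{Lemma 1:} \emph{Under Assumption 1, every motion satisfies
$$\|f\|\leq\big(h_+\sqrt N+3\Delta N\big)\|d_0\|+\frac{3}{h_-}\|e\|\,,$$
where the norms are taken on any interval $[0,\tau)$ with $\tau\leq\infty$.}\vspace{2mm}

\noindent\textbf{Proof:} It suffices to treat finite $\tau$. Put $h=\inf R'$ and define reference speeds by $b_0=v_0$ and $h\dot b_i=b_{i-1}-b_i$, $b_i(0)=\bar v$. The filter $1/(1+hs)$ has gain one, so $\|\dot b_i\|\leq\|d_0\|$. Let
$$y_i=v_i-b_i\,,\qquad r_i=y_{i-1}-y_i=f_i-h\dot b_i\,,\qquad S_i=\int_{R(b_i)}^{g_i}\big(V(g)-b_i\big)\,dg\,.$$
Then $y_0=0$, $S_i\geq0$ and $S_i(0)=0$. Using $g_i=R(w_i)$ and $w_i-b_i=y_i+\epsilon_i$, we obtain
\begin{align*}
\dot S_i&=(w_i-b_i)f_i-\big(R(w_i)-R(b_i)\big)\dot b_i\\
&=(y_i+\epsilon_i)\,r_i+\big[h(w_i-b_i)-R(w_i)+R(b_i)\big]\dot b_i\\
&\leq\tfrac12(y_{i-1}^2-y_i^2)-\tfrac14r_i^2+\epsilon_i^2+\Delta\,|y_i+\epsilon_i|\,|\dot b_i|\,.
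\end{align*}
The last step uses $2y_ir_i=y_{i-1}^2-y_i^2-r_i^2$ and $\epsilon_ir_i\leq r_i^2/4+\epsilon_i^2$. Write $Y=\max_i\|y_i\|$, $E=\|\epsilon\|$ and $A=\Delta N\|d_0\|$. Integrating in time and summing over $i\leq n$ gives, for every $n\leq N$,
$$\tfrac12\|y_n\|^2+\tfrac14\sum_{i=1}^n\|r_i\|^2\leq E^2+A\,(Y+E)\,.$$
Hence $Y^2/2\leq E^2+A(Y+E)$, which implies $Y\leq2(A+E)$. Taking now $n=N$ we get $\|r\|^2\leq4E^2+12AE+8A^2\leq9(A+E)^2$. The claim follows from $f_i=r_i+h\dot b_i$.\hfill$\square$\vspace{2mm}

\noindent\textbf{Lemma 2:} \emph{Under Assumption 1, every motion under the slow maneuver \eqref{eq:man} satisfies
$$\sum_{i=1}^N\big(o_i+\|e_i\|\big)\geq c\,|\delta|\,\zeta\,N\,.$$
The same holds with the $L_\infty$ norm of $e_i$.}\vspace{2mm}

\noindent\textbf{Proof:} The argument is the same for both norms, and we may assume that the left side is finite. Replacing $x_i,\,p,\,\delta,\,R(v)$ by $-x_i,\,-p,\,-\delta,\,-R(-v)$ leaves $\zeta$ unchanged, so we may assume $\delta>0$. We also take $x_0(0)=0$. For $q\in[p-\delta,p+\delta]$ define
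$$\Lambda_i(q)=\sup_{t\in\mathbb R}\,\big(x_i(t)-qt\big)\,,$$
a convex function of $q$. For the leader, direct integration gives
\begin{equation}\label{eq:L0}
\Lambda_0(p+\delta)=0\,,\qquad\Lambda_0(p)=\delta\zeta N/4\,,\qquad\Lambda_0(p-\delta)=\delta\zeta N\,.
\end{equation}

\emph{Upper bound.} Suppose that $\Lambda_{i-1}(q)$ is finite and let $\psi(t)=x_i(t)-qt-\Lambda_{i-1}(q)+R(q)$. By definition of $\Lambda_{i-1}$ we have $\psi\leq R(q)-g_i$. For $t\leq0$ this gives $\psi\leq R(q)-R(p+\delta)\leq0$. Whenever $\psi\geq0$, it gives $w_i\leq V(R(q)-\psi)\leq q-\psi/h_+$, and therefore
$$\dot\psi=v_i-q\leq-\psi/h_++|\epsilon_i|\,.$$
Integrating from the last zero of $\psi$ shows that $\psi\leq C\|e_i\|$ at all times. By induction all the $\Lambda_i(q)$ are finite, and
\begin{equation}\label{eq:Lup}
\Lambda_i(q)\leq\Lambda_{i-1}(q)-R(q)+C\|e_i\|\,.
\end{equation}

\emph{Lower bound.} Given $\eta>0$, choose $t^*$ with $x_{i-1}(t^*)-pt^*\geq\Lambda_{i-1}(p)-\eta$. Then $\int_{t^*}^{t^*+1}(v_{i-1}-p)\,dt\leq\eta$. Since $w_i=v_{i-1}-f_i+\epsilon_i$, it follows that
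$$\int_{t^*}^{t^*+1}(w_i-p)\,dt\leq\eta+o_i+\|\epsilon_i\|\,.$$
At some time in this interval we thus have $g_i=R(w_i)\leq R(p)+h_+(\eta+o_i+\|\epsilon_i\|)$, and $g_i(t^*)$ exceeds this bound by at most $o_i$. Now $\Lambda_i(p)\geq x_i(t^*)-pt^*\geq\Lambda_{i-1}(p)-\eta-g_i(t^*)$. Letting $\eta\to0$ we get
\begin{equation}\label{eq:Llow}
\Lambda_i(p)\geq\Lambda_{i-1}(p)-R(p)-C\big(o_i+\|e_i\|\big)\,.
\end{equation}

Sum \eqref{eq:Lup} at $q=p\pm\delta$ and \eqref{eq:Llow} over $i$. By convexity of $\Lambda_N$, \eqref{eq:L0} and \eqref{eq:zeta},
$$0\leq\Lambda_N(p+\delta)-2\Lambda_N(p)+\Lambda_N(p-\delta)\leq\tfrac12\delta\zeta N-\delta\zeta N+C\sum_{i=1}^N\big(o_i+\|e_i\|\big)\,,$$
which is the claim.\hfill$\square$\vspace{2mm}

\noindent\textbf{Proof of Theorem 1:} Fix $t_0$ and let $J=[t_0,t_0+1]$. On $J$, the gap $g_i$ differs from its tangent line at $t_0$ by at most $\|a_{i-1}\|+\|a_i\|$. Also, $g_i=R(v_i)+e_i$ differs from the constant $R(v_i(t_0))$ by at most $h_+\|a_i\|+\|e_i\|$ in $L_2(J)$. The distance in $L_2(J)$ from the tangent line to the constants is $|f_i(t_0)|/\sqrt{12}$. Hence
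$$o_i\leq\sup_t|f_i(t)|\leq C\big(\|e_i\|+\|a_i\|+\|a_{i-1}\|\big)\,,$$
with either the $L_2$ or the $L_\infty$ norm. Insert this in Lemma 2 and use $a_0=d_0$, and $a_i=u_i$ for $i\geq1$.\hfill$\square$\vspace{2mm}

For Theorem 2, we will extract from a chain with small errors an infinite chain without errors, and apply the following rigidity statement. Its idea is that a wave which the linear controller sustains without error must disperse, while a dispersed wave is damped by the headway.\vspace{2mm}

\noindent\textbf{Lemma 3:} \emph{Let $P$ be as in Assumption 2. For $n\in\mathbb Z$, let $y_n\in L_2(\mathbb R)$ be real and let $\alpha_n:\mathbb R\to[1/h_+,1/h_-]$ be locally absolutely continuous. Suppose that there are constants $L,M$ such that, for all $n\in\mathbb Z$ and all integers $\ell\geq0$,
\begin{gather}
\dot y_n=\alpha_{n-1}y_{n-1}-\alpha_ny_n\,,\qquad|\dot\alpha_n|\leq L|y_n|\,,\label{eq:lim1}\\
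\sum_{|n|\leq\ell}\|y_n\|^2\leq M(2\ell+1)\,,\label{eq:lim2}\\
\sum_{m=0}^{m_0}P_m(j\omega)\,\hat y_{n+m}(\omega)=0\quad\text{for almost every }\omega\,,\label{eq:lim3}
\end{gather}
where $\hat y_n$ is the unitary Fourier transform. Then $y_n=0$ for all $n$.}\vspace{2mm}

\noindent\textbf{Proof:} In this proof, constants may depend on all the data.

\emph{Step 1: decomposition into waves.} By \eqref{eq:nonres}, $P\not\equiv0$. After shifting indices we may assume that $P_0$ and $P_{m_0}$ are not identically zero. If $m_0=0$ the claim follows from \eqref{eq:lim3}, so let $m_0\geq1$. The square-free part of $P$, as a polynomial in $z$ over the field of meromorphic functions of $s$, has nonzero discriminant. Hence, after removing a closed discrete set of frequencies, the distinct roots $z_r(\omega)$ of $P(j\omega,\cdot)$ are nonzero, constant in number, and analytic on each remaining interval.

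By \eqref{eq:lim2} we have $\sum_n\|y_n\|^2/(1+n^2)<\infty$. For almost every $\omega$, the sequence $(\hat y_n(\omega))_{n\in\mathbb Z}$ is thus square summable with weight $1/(1+n^2)$. By \eqref{eq:lim3} it equals $\sum_r\pi_r(n)z_r^n$ for some polynomials $\pi_r$. Each term of this sum can be isolated by applying a polynomial in the shift, so each term is square summable with the same weight. This forces $\pi_r=0$ if $|z_r|\neq1$, and $\pi_r$ constant if $|z_r|=1$. Therefore
$$\hat y_n(\omega)=\sum_rc_r(\omega)\,z_r(\omega)^n\,,$$
with measurable functions $c_r$ that vanish where $|z_r|\neq1$. Since the roots are distinct,
\begin{equation}\label{eq:cesaro}
\lim_{\ell\to\infty}\frac1\ell\sum_{n=1}^\ell|\hat y_n(\omega)|^2=\sum_r|c_r(\omega)|^2\quad\text{for almost every }\omega\,.
\end{equation}
Fatou's lemma and \eqref{eq:lim2} give $c_r\in L_2$. Thus $\|y_n\|\leq C$ for all $n$, and by \eqref{eq:lim1} also $\|\dot y_n\|\leq C$.

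\emph{Step 2: there is no standing wave.} From \eqref{eq:lim1} we get $\frac{d}{dt}|y_n|\leq\alpha_{n-1}|y_{n-1}|-\alpha_n|y_n|$ almost everywhere. For $t'\in[t-\ell,t]$ this implies
$$\sum_{n=1}^\ell|y_n(t)|\leq\sum_{n=1}^\ell|y_n(t')|+\frac1{h_-}\int_{t-\ell}^t|y_0|\,.$$
Averaging over $t'$ and using Cauchy--Schwarz, we find $\sum_{n=1}^\ell|y_n(t)|\leq C\sqrt\ell$. For any $|\lambda|=1$, the functions $\frac1\ell\sum_{n=1}^\ell\lambda^{-n}y_n$ therefore tend to zero uniformly. By dominated convergence, their Fourier transforms tend in $L_2$ to $\sum_rc_r\mathbf 1_{\{z_r=\lambda\}}$. Hence $c_r=0$ almost everywhere on $\{z_r=\lambda\}$.

\emph{Step 3: the other waves disperse.} Consider one of the intervals of Step 1, and an index $r$ such that $c_r$ is not almost everywhere zero on it. By analyticity $|z_r|=1$ on the whole interval, so $z_r=e^{j\theta}$ with $\theta$ real and analytic. By Step 2, $\theta$ is not constant. It is not affine with slope $\sigma\neq0$ either, since the entire function $P(s,\lambda e^{\sigma s})$ would then vanish on a segment for some $|\lambda|=1$, contrary to \eqref{eq:nonres}. So the zeros of $\theta''$ are isolated.

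If $\varphi$ is smooth with compact support in $\{\theta''\neq0\}$, van der Corput's lemma (\cite[Ch.VIII, \S1.2]{Stein}) gives
$$\sup_{t\in\mathbb R}\Big|\int\varphi(\omega)\,e^{j(n\theta(\omega)+\omega t)}\,d\omega\Big|\leq C_{\varphi,\theta}\,n^{-1/2}\,,\qquad n\geq1\,.$$
For every $\Omega>0$, the function $c_r\mathbf 1_{[-\Omega,\Omega]}$ is an $L_1$ limit of finite sums of such $\varphi$. The contribution of the frequencies $|\omega|\leq\Omega$ to $y_n(t)$ thus tends to zero as $n\to+\infty$, uniformly in $t$. For the other frequencies, $\int_{|\omega|>\Omega}|\hat y_n|\leq\sqrt{2/\Omega}\,\|\dot y_n\|\leq C/\sqrt\Omega$. We conclude that $\sup_t|y_n(t)|\to0$ as $n\to+\infty$.

\emph{Step 4: dispersed waves are damped.} Square the identity $\alpha_{n-1}y_{n-1}=\alpha_ny_n+\dot y_n$ and integrate by parts:
$$\|\alpha_{n-1}y_{n-1}\|^2-\|\alpha_ny_n\|^2=\|\dot y_n\|^2-\int\dot\alpha_n\,y_n^2\;\geq\;\|\dot y_n\|^2-L\,\|y_n\|^2\sup_t|y_n(t)|\,.$$
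Average over $n=1,\dots,\ell$. The left side telescopes and the last term tends to zero by Step 3, so $\frac1\ell\sum_{n=1}^\ell\|\dot y_n\|^2\to0$. By \eqref{eq:cesaro} and Fatou's lemma, $\int\omega^2\sum_r|c_r(\omega)|^2\,d\omega=0$. All the $c_r$ therefore vanish.\hfill$\square$\vspace{2mm}

\noindent\textbf{Proof of Theorem 2:} The bounds on $\Gamma_1$ and $\Gamma_2$ follow from $\|e\|^2\geq cN$ and \eqref{eq:man}. To prove this inequality, suppose on the contrary that $\|e\|^2/N\to0$ along a sequence of lengths $N\to\infty$. Constants may now depend on $R,p,\delta$.

\emph{Choice of a vehicle.} Lemma 1 and \eqref{eq:man} give $\|f\|^2\leq C_1N$. Since $\sum_i\|e_i\|\leq\sqrt N\|e\|=o(N)$, Lemma 2 gives $\sum_io_i\geq c_1N$ for large $N$. Let $\nu$ be the number of indices with $o_i\geq c_1/2$. From $o_i\leq\|f_i\|$ and Cauchy--Schwarz we get $c_1N/2\leq\sqrt{\nu C_1N}$, that is $\nu\geq c_2N$ for some $c_2>0$.

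We use the discrete Hardy--Littlewood maximal inequality: for a nonnegative sequence $(b_i)_{i\in\mathbb Z}$ and $M>0$, there are at most $\frac3M\sum_ib_i$ indices $i$ for which
$$\sup_{\ell\geq0}\,\frac1{2\ell+1}\sum_{|n|\leq\ell}b_{i+n}>M\,.$$
Extending the sequences by zero, we apply it to $b_i=\|f_i\|^2$ with $M=6C_1/c_2$, and to $b_i=\|e_i\|^2$ with the threshold $(1+\|e\|)/\sqrt N$, which tends to zero. This excludes at most $c_2N/2+o(N)$ indices. For large $N$ there thus remains an index $i_N\in[\sqrt N,N-\sqrt N]$ such that
\begin{equation}\label{eq:good}
o_{i_N}\geq\frac{c_1}2\,,\qquad\sum_{|n|\leq\ell}\|f_{i_N+n}\|^2\leq M(2\ell+1)\ \text{ for all }\ell\,,\qquad\|e_{i_N+n}\|\to0\ \text{ for each }n\,.
\end{equation}
Choose times with $|t_N-t_N'|\leq1$ and $|g_{i_N}(t_N)-g_{i_N}(t_N')|\geq c_1/3$.

\emph{Passage to the limit.} For fixed $n\in\mathbb Z$ and large $N$, put
$$G_n^N(t)=g_{i_N+n}(t_N+t)-g_{i_N+n}(t_N)\,,\qquad\alpha_n^N(t)=V'\big(g_{i_N+n}(t_N+t)\big)\,.$$
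By \eqref{eq:good}, $\dot G_n^N$ is bounded in $L_2$. With $L$ the Lipschitz constant of $V'$, we also have $|\alpha_n^N(t)-\alpha_n^N(t')|\leq L|G_n^N(t)-G_n^N(t')|$. By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which, for every $n$, $G_n^N\to G_n$ and $\alpha_n^N\to\alpha_n$ locally uniformly, while $\dot G_n^N\to y_n:=\dot G_n$ weakly in $L_2$. The limits satisfy \eqref{eq:lim2} and $|\dot\alpha_n|\leq L|y_n|$. By the choice of $t_N$, the function $G_0$ is not constant, so $y_0\neq0$.

In the finite chains we have
$$f_i=w_{i-1}-w_i-\epsilon_{i-1}+\epsilon_i\,,\qquad\dot w_i=V'(g_i)f_i\,.$$
Differentiate the first identity and pass to the limit in distributions. The terms in $\epsilon$ disappear by \eqref{eq:good}, and we obtain \eqref{eq:lim1}. Next, subtracting two consecutive instances of \eqref{eq:PQ} gives
$$\sum_ms\,P_m(s)\,f_{i+m}=\sum_mQ_m(s)\,(e_{i+m-1}-e_{i+m})\,.$$
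For $i=i_N+n$ and time shifted by $t_N$, the right side tends to zero in distributions. Hence $\sum_msP_m(s)\,y_{n+m}=0$. As the $\hat y_n$ are functions, this gives \eqref{eq:lim3}. Lemma 3 now implies $y_0=0$, a contradiction.\hfill$\square$\vspace{2mm}

\noindent\textbf{Proof of Theorem 3:} The closed loop is globally Lipschitz, so its solutions exist for all times.

(a) We take norms on a finite interval $[0,\tau]$ and let $\tau\to\infty$ at the end. We have $\dot e_i=f_i-R'(v_i)(u_i+d_i)$ and $\dot u_i=k(\dot e_i+e_i)$. Multiplying the latter equation by $u_i$ and integrating gives
\begin{equation}\label{eq:ubound}
h_-\|u_i\|\leq\|f_i\|+\|e_i\|+h_+\|d_i\|\,.
\end{equation}
Put $h_0=\inf R'$, $\kappa=h_0k$ and $\rho_i=(R'(v_i)-h_0)u_i+R'(v_i)d_i$. Then $\dot e_i=f_i-h_0u_i-\rho_i$, that is
$$e_i=\frac{\dot f_i-s\rho_i}{s^2+\kappa s+\kappa}\,.$$
The denominator is stable, and for $\kappa\geq2$ its modulus at $s=j\omega$ is at least $\max(\kappa,\kappa|\omega|,\omega^2)$. By causality,
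\begin{equation}\label{eq:ebound}
\|e_i\|\leq\frac{\|\dot f_i\|+\|\rho_i\|}{\kappa}\,,\qquad\|\dot e_i\|\leq\frac{\|\dot f_i\|}{\kappa}+\|\rho_i\|\,.
\end{equation}
Next we use $a_{i-1}=a_i+\dot f_i$, $\;h_0a_i=f_i-\dot e_i-\rho_i+h_0d_i$, and $\int_0^\tau f_i\dot f_i\geq0$. If also $h_0\kappa\geq4$, they give
\begin{align*}
\|a_{i-1}\|^2-\|a_i\|^2&\geq\|\dot f_i\|^2-\frac2{h_0}\|\dot f_i\|\Big(\frac{\|\dot f_i\|}{\kappa}+2\|\rho_i\|+h_0\|d_i\|\Big)\\
&\geq\tfrac14\|\dot f_i\|^2-C\big(\|\rho_i\|^2+\|d_i\|^2\big)\,.
\end{align*}
Summing over $i$, with $a_0=d_0$, yields $\|\dot f\|\leq C(\|d\|+\|\rho\|)$. Moreover $\|\rho\|\leq\Delta\|u\|+h_+\|d\|$. Combining this with \eqref{eq:ebound}, \eqref{eq:ubound} and Lemma 1, we get
$$\|e\|\leq\frac Ck\big(\|d\|+\Delta\|u\|\big)\leq\frac Ck\Big(\big(1+\Delta\sqrt N+\Delta^2N\big)\|d\|+\|e\|\Big)\,,$$
with $C$ independent of $k$. For $k$ large enough the last term can be absorbed on the left. Since $\Delta\sqrt N\leq1+\Delta^2N$, this proves (a).

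(b) Constants may now depend on $h,B,k$. The upper bound follows from (a), because $\Delta\leq C\varepsilon$.

Suppose first that $\varepsilon^2N\leq1$, so that we only need $\Gamma_1\geq c$. Take $d_1=\mathbf 1_{[0,1]}$ and no other disturbance. The Lipschitz constant of the dynamics of vehicle 1 is bounded uniformly in $\varepsilon$, so $|f_1(t)|+|u_1(t)|\leq Ct$ on $[0,1]$. Hence $\dot e_1\leq-h_-+Ct$ there, and $\|e_1\|\geq c$.

Suppose now that $\varepsilon^2N\geq1$. Fix $p,\delta$ such that \eqref{eq:zeta} holds for $B$, with value $\zeta_B>0$. Then it holds for $R$ with $\zeta=\varepsilon\zeta_B$, and we apply the slow maneuver. Let $I_i=\int_0^te_i=u_i/k-e_i$. By \eqref{eq:ubound}, the norms of $u_i$, $\dot e_i$ and $I_i$ are all at most $C(\|f_i\|+\|e_i\|)$. Furthermore
$$\sup e_i^2\leq2\|e_i\|\,\|\dot e_i\|\,,\qquad\sup I_i^2\leq2\|e_i\|\,\|I_i\|\,,\qquad o_i\leq2\sup|e_i|+h_+\sup|u_i|\,.$$
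Since $u_i=k(e_i+I_i)$, we obtain $(o_i+\|e_i\|)^2\leq C\|e_i\|(\|f_i\|+\|e_i\|)$. Lemma 2 and Cauchy--Schwarz then give
$$c\,\varepsilon^2N\leq\sum_{i=1}^N\big(o_i+\|e_i\|\big)^2\leq C\,\|e\|\,\big(\|f\|+\|e\|\big)\,.$$
Put $\gamma=\|e\|/\|d_0\|$ and divide by $\|d_0\|^2=4\delta^2/(\varepsilon\zeta_BN)$. With Lemma 1 and $\sqrt N\leq\varepsilon N$, this yields $\varepsilon^3N^2\leq C\gamma\,(\varepsilon N+\gamma)$. Hence $\gamma\geq c\min(\varepsilon^2,\varepsilon^{3/2})N$, and since $\varepsilon$ is bounded, $\Gamma_1\geq\gamma\geq c\,\varepsilon^2N$.\hfill$\square$\vspace{2mm}

\noindent\textbf{Proof of Theorem 4:} Put $\beta=h_-/2$, so that the gain is $k=1/\beta^2$. Assume first that only the leader is disturbed. Then $a_i=ke_i$ and $\dot a_i=k(f_i-R'(v_i)a_i)$ for $i\geq1$. We change to the variables $\eta_i=\beta a_i$ and $\xi_i=f_i-\eta_i$, the derivatives of $\beta v_i$ and $g_i-\beta v_i$. (For constant headway, the latter combination defines the invariant sets of \cite[Thm.1]{Theodosis}.) We get
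$$\beta\dot\xi_i=\eta_{i-1}-\xi_i+\chi_i\eta_i\,,\qquad\beta\dot\eta_i=\xi_i-(1+\chi_i)\eta_i\,,$$
where $\eta_0=\beta d_0$, and $\chi_i=R'(v_i)/\beta-2$ lies between $0$ and $\bar\chi=h_+/\beta-2$.

Fix $n\leq N$ and define
$$U=\sum_{i=1}^n\big((\nu_i+1)|\xi_i|+\nu_i|\eta_i|\big)\,,\qquad\nu_i=(\bar\chi+2)(2n-i)\,.$$
All coupling coefficients are nonnegative, so $|\xi_i|,|\eta_i|$ satisfy the above equations with $\leq$ in place of $=$. In the resulting bound on $\beta\dot U$, each $|\xi_i|$ has coefficient $-1$. For $1\leq i<n$, $|\eta_i|$ has coefficient $\chi_i+1+\nu_{i+1}-\nu_i\leq-1$. Finally $|\eta_n|$ has coefficient $\chi_n-\nu_n\leq-1-n$. All weights are at most $Cn$, so almost everywhere
$$\beta\dot U\leq Cn\,|d_0|-\frac cn\,U-n\,|\eta_n|\,.$$
Multiplying by $U\geq n|\eta_n|$ and using Young's inequality gives $\beta U\dot U\leq Cn^3d_0^2-n^2\eta_n^2$. Since $U(0)=0$ and $e_n=\beta\eta_n$, we conclude that $\|e_n\|\leq C\sqrt n\,\|d_0\|$.

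Assume now that only the follower $i$ is disturbed. The vehicles ahead of it keep cruising, and $y=R(\bar v)-g_i$ satisfies
$$\ddot y+k\big(R(\bar v+\dot y)-R(\bar v)\big)+ky=d_i\,.$$
Multiplying by $\dot y$ and integrating gives $kh_-\|\dot y\|\leq\|d_i\|$, and so $\|\ddot y+\dot y+ky\|\leq C\|d_i\|$. As $s^2/(s^2+s+k)$ is stable and proper, $\|a_i\|=\|\ddot y\|\leq C\|d_i\|$. This bounds $e_i=(a_i-d_i)/k$. For the vehicles behind, we apply the first case with vehicle $i$ as leader.\hfill$\square$\vspace{2mm}

\noindent\textbf{Proof of Corollaries 1 and 2:} The PI controller gives $s\,a_i=k(s+1)e_i$ for undisturbed followers, so it satisfies Assumption 2. Corollary 1 thus follows from Thm.2, Thm.3a and $\Gamma_2\leq\Gamma_1$.

For Corollary 2, insert $R'(v_i)a_i=f_i-\dot e_i$ in \eqref{eq:decouple}. For undisturbed followers this gives $(1-\mu)f_i=(s+\mu K)e_i$, hence
$$(1-\mu)(a_{i-1}-a_i)=s\,(s+\mu K)\,e_i\,.$$
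After multiplication by the denominator of $K$, this is a relation \eqref{eq:PQ} in which $P$ is a nonzero polynomial. Theorem 2 therefore applies.\hfill$\square$


\begin{thebibliography}{99}

\bibitem{Dafermos} C.~M. Dafermos, The second law of thermodynamics and stability, \emph{Arch. Rational Mech. Anal.} 70, 1979.

\bibitem{FS} A. Farnam and A. Sarlette, About string stability of a vehicle chain with unidirectional controller, arXiv:1810.12616, 2018.

\bibitem{FSstrong} A. Farnam and A. Sarlette, About strong string stability of a vehicle chain with time-headway control, arXiv:1810.12610, 2018.

\bibitem{FSimp} A. Farnam and A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858, 2018.

\bibitem{Hopf} E. Hopf, Generalized solutions of non-linear equations of first order, \emph{J. Math. Mech.} 14, 1965.

\bibitem{Karafyllis} I. Karafyllis, D. Theodosis and M. Papageorgiou, Nonlinear adaptive cruise control of vehicular platoons, arXiv:2007.07054, 2020.

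\bibitem{Klinge} S. Klinge and R.~H. Middleton, Time headway requirements for string stability of homogeneous linear unidirectionally connected systems, \emph{Proc. IEEE Conf. on Decision and Control}, 2009.

\bibitem{LW} M.~J. Lighthill and G.~B. Whitham, On kinematic waves II: a theory of traffic flow on long crowded roads, \emph{Proc. Roy. Soc. London A} 229, 1955.

\bibitem{Monteil} J. Monteil, M. Bouroche and D.~J. Leith, $\mathcal L_2$ and $\mathcal L_\infty$ stability analysis of heterogeneous traffic with application to parameter optimisation for the control of automated vehicles, arXiv:1609.07382, 2016.

\bibitem{Newell} G.~F. Newell, Nonlinear effects in the dynamics of car following, \emph{Operations Research} 9, 1961.

\bibitem{Seiler} P. Seiler, A. Pant and K. Hedrick, Disturbance propagation in vehicle strings, \emph{IEEE Trans. Automatic Control} 49, 2004.

\bibitem{Stein} E.~M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

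\bibitem{Swaroop} D. Swaroop, \emph{String stability of interconnected systems: an application to platooning in automated highway systems}, PhD thesis, University of California, Berkeley, 1994.

\bibitem{Theodosis} D. Theodosis, A. Samii and N. Bekiaris-Liberis, A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees, arXiv:2607.24228, 2026.

\bibitem{Wang} J. Wang and R. Rajamani, Should adaptive cruise-control systems be designed to maintain a constant time gap between vehicles?, \emph{IEEE Trans. Vehicular Technology} 53, 2004.

\bibitem{Wijnbergen} P. Wijnbergen, M. Jeeninga and B. Besselink, Nonlinear spacing policies for vehicle platoons: a geometric approach to decentralized control, \emph{Systems \& Control Letters} 153, 2021.

\bibitem{Zhou} J. Zhou and H. Peng, Range policy of adaptive cruise control vehicles for improved flow stability and string stability, \emph{IEEE Trans. Intelligent Transportation Systems} 6, 2005.

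\end{thebibliography}

\end{document}
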